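# The price of an accurate source model in offset transfer for causal forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The offset method transfers a conditional average treatment effect (CATE) in three steps. It fits a source model, learns an offset from the target residuals, and trains a causal forest on the relabelled source sample. Jocteur, Maume-Deschamps and Ribereau bound the final error in terms of the errors of the intermediate models. We determine how small these errors can be simultaneously, over all choices of learners.

When the target is confounded, the two errors conflict: a guarantee that the source model is accurate implies a lower bound on the error of the offset. For Hölder classes of any order, our bound is attained up to constants, apart from a logarithm in one regime. At a critical ratio of sample sizes, the minimax rate can be reached only with an inconsistent source model. The bound passes to the final forest, up to explicit terms, whatever its splitting criterion.

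**keywords:** causal forest, transfer learning, offset method, minimax lower bound, strong data processing inequality

## 1 Introduction

Treatment effects must often be estimated in a small target population, while a large sample is available from a related source. Jocteur et al. (2026) address this with the offset method of Wang et al. (2014), followed by the causal forest HTERF. They prove $L^1$ consistency, assuming that the error of the offset model tends to zero in $L^2$. They also bound the CATE error by a forest term plus a term governed by the offset error. The choice of the source and offset learners is left to the user.

The natural way to get the most from this bound is to make each intermediate model as accurate as possible. We show that this can lose a power of the sample size. The offset learner receives the source model only through the residuals. A source model that stays close to the truth leaves little trace in them, so it passes on little of what the source sample says about confounding in the target.

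The paper makes three contributions.

- We give a lower bound on the offset error in terms of the source error. It holds for every source learner and every offset learner.
- We construct procedures that attain the bound at every level of smoothness, up to a logarithm in one regime.
- We carry both bounds over to the forest trained on the relabelled sample.

For instance, take one covariate, Lipschitz effects and offsets, a $\frac14$-Hölder baseline, $m$ target points and $m^{4/3}$ source points. With a rate-optimal source learner, the transferred forest cannot beat $m^{-2/7}$. That rate is available without any source data. With a suitable inconsistent source learner, the same forest attains the minimax rate $m^{-1/3}$.

Section 2 gives background and earlier work, and Section 3 formalises the offset method. Section 4 contains the algorithms and theorems. Section 5 works out examples and Section 6 discusses limitations. The technical proofs are in the Appendix.

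## 2 Some background

### 2.1 The causal framework

An observation consists of covariates $X\in[0,1]^d$, a treatment $W\in\{0,1\}$ and an outcome $Y=Y(W)$. Under unconfoundedness and overlap, the CATE is
$$\tau(x)=\mathbb E[Y\mid X=x,W=1]-\mathbb E[Y\mid X=x,W=0].$$
We write $S=2W-1$. Superscripts $s$, $t$ and $o$ denote source, target and offset.

The Hölder ball $\mathcal H^\beta$ consists of the functions on $[0,1]^d$ whose derivatives of order less than $\beta$ are bounded by 1, and whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1. Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and the smoothness indices.

### 2.2 Causal forests

A causal tree partitions $[0,1]^d$ into rectangles, called leaves. On each leaf it returns the mean outcome of the treated minus that of the controls, computed on an estimation subsample. A forest averages $B$ trees. HTERF (Jocteur et al., 2024) is a forest of this kind whose splits seek differences in treatment effect. Our results do not depend on the splitting criterion or on $B$.

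### 2.3 Transfer learning and the tuning of intermediate models

Upper bounds for offset regression add a source error to an offset error (Wang and Schneider, 2015; Du et al., 2017). The minimax rate for correcting a fixed black-box predictor likewise improves with its accuracy (Zhou, 2026).

For a single sample, minimax rates for the CATE were obtained by Gao and Han (2020) and Kennedy et al. (2024). Hou and Li (2026) study the role of the design, and Liu and Neykov (2026) treat global losses. These results place no constraint on intermediate models.

Undersmoothing an intermediate model can improve a later causal estimate (Newey and Robins, 2018; McClean et al., 2024). The closest work to ours is McGrath and Mukherjee (2022). They prove that prediction-optimal tuning is suboptimal for specified plug-in and first-order estimators built from wavelet projections. In their setting, a second-order estimator restores the minimax rate with prediction-optimal tuning. Bickel and Ritov (2003) give limits on plugging one estimator into many functionals, and Derumigny and Schmidt-Hieber (2023) give universal bias–variance trade-offs. Neither allows an arbitrary second stage. To our knowledge, Theorem 1 below is the first sharp trade-off between first-stage prediction error and the error of a residual-based effect estimate in which both stages are arbitrary.

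Our lower bound combines three known techniques. The first is correlated perturbation of the propensity and the baseline (Robins et al., 2009; Kennedy et al., 2024). The second is moment matching under Gaussian noise (Wang et al., 2008). The third is the use of strong data processing inequalities in distributed inference (Ahlswede and Csiszár, 1986; Braverman et al., 2016; Hadar et al., 2019). The link to distributed inference is that an accuracy guarantee acts as a power constraint on a Gaussian channel.

## 3 The offset approach

### 3.1 Presentation

Let $\mathcal D^s$ and $\mathcal D^t$ be independent i.i.d. samples of sizes $n\ge m\ge3$. Let $\Theta$ be a random seed, independent of the data and available at every step.

**Definition 1.** An *offset procedure* is a pair of measurable maps.

1. The *source learner* maps $(\mathcal D^s,\Theta)$ to functions $\hat f^s_0,\hat f^s_1$.
2. The *offset learner* maps $\Theta$ and the *residual sample*
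$$(X_i^t,W_i^t,R_i)_{i\le m},\qquad R_i=Y_i^t-\hat f^s_{W_i^t}(X_i^t),$$
to functions $\hat f^o_0,\hat f^o_1$.

We put $\hat\tau^o=\hat f^o_1-\hat f^o_0$. The *transferred forest* $\hat\tau^{new}$ is a causal forest trained on $(X_j^s,W_j^s,Y_j^s+\hat f^o_{W_j^s}(X_j^s))_{j\le n}$.

This covers both variants of Jocteur et al. (2026), with separate models or a single model. As in their Theorem 2, the forest is trained on the relabelled source sample only. The offset learner may estimate the propensity, match observations or use higher-order corrections.

### 3.2 The errors of the intermediate models

Fix $0<\beta\le\gamma$. Let $\mathcal P$ be the set of pairs of source and target laws satisfying the following assumption.

**Assumption 1.**

- In both domains $X$ is uniform on $[0,1]^d$.
- $W^s$ is Bernoulli$(1/2)$ and independent of $X^s$.
- The target propensity $\pi(x)=\mathbb P(W^t=1\mid X^t=x)$ lies in $[1/4,3/4]$, and $\int\pi=1/2$.
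- $Y^s=f^s_{W^s}(X^s)+\xi^s$ and $Y^t=f^s_{W^t}(X^t)+f^o_{W^t}(X^t)+\xi^t$. The noises are standard Gaussian and independent of covariates and treatments.
- $f_0^s\in\mathcal H^\beta$, while $\tau^s=f_1^s-f_0^s$, $f_0^o$ and $f_1^o$ belong to $\mathcal H^\gamma$.

Thus $X$ and $W$ each have the same law in the two domains, as Assumption 1 of Jocteur et al. (2026) requires. The target CATE is $\tau^t=\tau^s+\tau^o$, where $\tau^o=f^o_1-f^o_0$.

**Definition 2.** An offset procedure is *$v$-accurate* if $\mathbb E\|\hat f_w^s-f_w^s\|_2^2\le v^2$ for $w=0,1$ throughout $\mathcal P$. Set
$$\mathcal R(v)=\inf_{v\text{-accurate procedures}}\ \sup_{\mathcal P}\ \mathbb E\|\hat\tau^o-\tau^o\|_1 .$$

We use the abbreviations
$$a=2+d/\gamma,\qquad b=d/\beta,\qquad v_n=n^{-1/(2+b)}.$$
The smallest attainable $v$ is of order $v_n$ (Stone, 1982). Since $\|\hat\tau^o-\tau^o\|_1\le\sum_w\|\hat f^o_w-f^o_w\|_2$, a lower bound on $\mathcal R(v)$ also applies to the offset errors used by Jocteur et al. (2026).

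## 4 Accuracy against transfer

### 4.1 Overview

Three algorithms attain the lower bound, each in its own regime. We first describe what they share.

Tile $[0,1]^d$ by large dyadic cubes $H$ of side $h$, and by small dyadic cubes $Q$ of side $r\le h$. On a given $H$, let $p$ be the vector of an orthonormal basis of the polynomials of degree less than $\gamma$, for the uniform law on $H$.

Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each small cube. Then $\Pi f(x)=r^{-d}\int K(x,x')f(x')\,dx'$, where $K(x,x')=0$ unless $x$ and $x'$ share a small cube. Both $p$ and $K$ are bounded by a constant, and $\|\Pi f-f\|_\infty\le Cr^\beta$ for $f\in\mathcal H^\beta$.

We use pilot estimates $\tilde f_0\in\mathcal H^\beta$, $\tilde\tau\in\mathcal H^\gamma$ and $\tilde f_1=\tilde f_0+\tilde\tau$ such that
$$\mathbb E\|\tilde f_w-f^s_w\|_2^2\le Cv_n^2,\qquad \mathbb E\|\tilde\tau-\tau^s\|_2^2\le Cn^{-2/a}. \tag{4.1}$$
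To obtain them, apply the usual piecewise polynomial projection estimator to $2(1-W^s)Y^s$ and to $2S^sY^s$. Then project in $L^2$ onto the corresponding Hölder ball. The ball is closed and convex, so this does not increase the error.

Given a matrix $\Gamma$ and a vector $y$, let $\mathrm{Solve}(\Gamma,y)$ be the function $p^\top\Gamma^{-1}y$ on $H$ if the smallest singular value of $\Gamma$ is at least $1/8$, and zero otherwise.

Each algorithm returns $\hat\tau^o$, which we clip to $[-2,2]$. Only the difference of the offsets matters for the CATE, so we relabel with $\hat f_0^o=0$ and $\hat f_1^o=\hat\tau^o$. In the algorithms, observations without a superscript are target observations.

> **Algorithm A (pairs of target points).**
>
> 1. Take $\hat f^s_w=\tilde f_w$.
> 2. For $i\ne j$ with $X_i,X_j$ in the same small cube of $H$, put
> $$Z_{ij}=(hr)^{-d}\{S_ip(X_i)-K(X_i,X_j)S_jp(X_j)\}.$$
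> Otherwise put $Z_{ij}=0$.
> 3. Let $\Gamma$ and $y$ be the averages of $Z_{ij}S_ip(X_i)^\top$ and of $Z_{ij}R_i$ over all ordered pairs $i\neq j$.
> 4. Return $2\,\mathrm{Solve}(\Gamma,y)$ on each $H$.

This is a version of the second-order estimator of Kennedy et al. (2024).

> **Algorithm B (undersmoothing with random signs),** with amplitude $\rho\in(0,1]$.
>
> 1. Draw from $\Theta$ a function $\sigma$ equal to an independent uniform sign on each small cube. Put
> $$\check f_w(x)=\frac{2}{nr^d}\sum_{j:W^s_j=w}K(x,X_j^s)Y_j^s,\qquad \hat f_w^s=\tilde f_w+\rho\sigma(\check f_w-\tilde f_w).$$
> 2. Summing over $i$ with $X_i\in H$ and $W_i=w$, put
> $$\Gamma_w=\frac1{mh^d}\sum_i p(X_i)p(X_i)^\top,\qquad y_w=\frac1{mh^d}\sum_i p(X_i)\Big(1+\frac{\sigma(X_i)}\rho\Big)R_i .$$
> 3. Return $\mathrm{Solve}(\Gamma_1,y_1)-\mathrm{Solve}(\Gamma_0,y_0)$ on each $H$.

The source model carries a faint copy of an undersmoothed correction, which the offset learner amplifies. The device is that of one-measurement gradient estimation (Spall, 1997).

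> **Algorithm C (spikes),** with height $F=C_1\sqrt{\log n}$ for a large constant $C_1$.
>
> 1. On each small cube containing a source point of arm $w$, put $\hat f_w^s(x)=K(x,X_j^s)Y_j^s-F$, where $j$ is the first such point. Elsewhere put $\hat f^s_w=\tilde f_w$.
> 2. Let $q=1-(1-r^d/2)^n$. Summing over $i$ with $X_i\in H$, $W_i=w$ and $R_i>F/2$, put
> $$\Gamma_w=\frac1{mh^dq}\sum_i p(X_i)p(X_i)^\top,\qquad y_w=\frac1{mh^dq}\sum_i p(X_i)(R_i-F).$$
> 3. Return $\mathrm{Solve}(\Gamma_1,y_1)-\mathrm{Solve}(\Gamma_0,y_0)$ on each $H$.

Narrow spikes cost little in $L^2$, as in Belkin et al. (2019). Here they tell the offset learner which target points have a close source neighbour.

### 4.2 Lower bound and its sharpness

Put $\Psi_*=m^{-1/a}+(nm)^{-1/(a+b)}$ and
$$\Psi(v,\ell)=\Psi_*+\min\Big\{(\ell\, mv^2)^{-1/a},\ (m^2+nmv^2)^{-1/(a+b)}\Big\}.$$
Write $\Psi_-=\Psi(v,\log(2/v))$ and $\Psi_+=\Psi(v,1/\log n)$.

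**Theorem 1.** *There is a constant $C_0\geq1$ such that, whenever $C_0v_n\le v\le1$,*
$$c\,\Psi_-\le\mathcal R(v)\le C\,\Psi_+ .$$
*The upper bound is attained by one of Algorithms A, B and C. Moreover, every estimator of $\tau^o$ or $\tau^t$ computed from the two full samples has worst-case $L^1$ risk at least $c\Psi_*$.*

**Remark 1.** At $v=1$ the theorem gives $\mathcal R(1)\asymp\Psi_*$. The offset method can therefore be minimax optimal, and the minimum in $\Psi$ is the price of accuracy. When its second entry is the smaller one for $\ell=\log(2/v)$, the bounds match up to constants. In that regime, $n$ source observations passed through a $v$-accurate model are worth $nv^2$ observations used directly.

We next specify the forest.

**Assumption 2.**

1. The estimation subsample of each tree is determined by $\Theta$ and has at least $n/4$ points.
2. Each leaf contains at least $k$ estimation points of each arm, where $C\log n\le k\le n/16$ for a large enough $C$. A tree whose root fails this condition returns zero.
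3. Throughout $\mathcal P$, the sum $\sum_A|A|\operatorname{diam}(A)$ over leaves, averaged over the trees, has expectation at most $D$. Here $|A|$ is the volume.
4. The fitted offsets satisfy $|\hat f^o_w|\le2$.

The partitions may depend on the data in any way.

**Theorem 2.** *Let $C_0v_n\le v\le1$. For every $v$-accurate procedure and every forest satisfying Assumption 2,*
$$\sup_{\mathcal P}\mathbb E\|\hat\tau^{new}-\tau^t\|_1\ \ge\ c\,\Psi_--C\Big(D\,\Psi_-^{-1/\gamma}+\sqrt{\tfrac{\log n}{k}}\Big).$$
*With the algorithm chosen in Theorem 1, every forest satisfying Assumption 2 has*
$$\sup_{\mathcal P}\mathbb E\|\hat\tau^{new}-\tau^t\|_1\ \le\ C\Big(\Psi_++D^{\min(\gamma,1)}+\sqrt{\tfrac{\log n}{k}}\Big).$$

Both lower bounds come from the next statement, which is proved in Appendix A.

**Proposition 3.** *There is $c_0\in(0,1)$ with the following property. Let $0<\varepsilon\le c_0$ satisfy $m\varepsilon^a\ge1$ and $m^2\varepsilon^{a+b}\le c_0$. There are a prior on $\mathcal P$ with $\tau^s=0$ and finitely many functions $\varphi_H\ge0$ with*
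$$\sum_H\varphi_H\le1,\qquad \sum_H|\varphi_H(x)-\varphi_H(x')|\le C\varepsilon^{-1/\gamma}|x-x'|, \tag{4.2}$$
*such that statistics $(T_H)$ satisfy*
$$\mathbb E\sum_H\Big|T_H-\int\tau^o\varphi_H\Big|\ge c\,\varepsilon \tag{4.3}$$
*in each of the following cases.*

*(i) $nm\varepsilon^{a+b}\le c_0$, and $(T_H)$ is a function of $(\mathcal D^s,\mathcal D^t,\Theta)$.*

*(ii) $v_n\le v\le1$ and $mv^2\varepsilon^a\{n\varepsilon^b+\log(2/v)\}\le c_0$, and $(T_H)$ is a function of $\Theta$, of $(X^s_j,W^s_j)_{j\le n}$, and of the residual sample of a $v$-accurate procedure.*

*Proof of Theorem 1.* First take $f^s_0=f^s_1=f_0^o=0$ and $\pi=1/2$. The source is then uninformative, and $\tau^o=\tau^t$ is an arbitrary element of $\mathcal H^\gamma$ observed at no more than $m$ points. The classical $L^1$ lower bound for regression (Stone, 1982) gives risk at least $cm^{-1/a}$ for every estimator.

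For a small constant $c'$, let $\varepsilon_1=c'(nm)^{-1/(a+b)}$, and let $\varepsilon_2$ be $c'$ times the minimum appearing in $\Psi_-$. These satisfy the conditions of cases (i) and (ii) respectively, except possibly $m\varepsilon_i^a\ge1$. If that condition fails, then $\varepsilon_i<m^{-1/a}$, and the classical bound gives risk at least $c\varepsilon_i$. If it holds, take $T_H=\int\hat\tau^o\varphi_H$. Then (4.2) and (4.3) give $\mathbb E\|\hat\tau^o-\tau^o\|_1\ge c\varepsilon_i$. Since $\tau^t=\tau^o$ under the prior, both lower bounds follow.

The upper bound is proved in Appendix A.5. ∎

## 5 Examples

### 5.1 One-dimensional example

Take $d=1$, $\gamma=1$, $\beta=1/4$ and $n\asymp m^{4/3}$. Then $a=3$, $b=4$, $v_n=n^{-1/6}$ and $\Psi_*\asymp m^{-1/3}$. The two sides of Theorem 1 agree up to constants:

| Source error $v$ | Best offset error $\mathcal R(v)$ |
|---|---|
| $C_0n^{-1/6}\le v\le n^{-1/8}$ | $m^{-2/7}$ |
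| $n^{-1/8}\le v\le1$ | $m^{-1/3}v^{-2/7}$ |

Algorithm A with zero pilots estimates $\tau^t$ at the rate $m^{-2/7}$ without source data. So a source learner with error at most $n^{-1/8}$ brings no gain in rate, whatever the offset learner.

Now let each leaf hold between $k$ and $O(k)$ estimation points per arm, with $k\asymp\sqrt n(\log n)^3$. This is a leaf size allowed by Jocteur et al. (2026). Then $D=O(k/n)$ by (B.2) below, and $\sqrt{\log n/k}=o(m^{-1/3})$. Also $Dm^{2/7}=o(m^{-2/7})$. By Theorem 2, this forest has worst-case error at least $cm^{-2/7}$ for every procedure with $v\le n^{-1/8}$, once $m$ is large. With $v=1$, it attains $O(m^{-1/3})$.

### 5.2 Multi-dimensional examples

Suppose $b>a$, that is, $\beta<d\gamma/(2\gamma+d)$. Let $n\asymp m^\nu$ with $\nu>1$. Comparing the terms of $\Psi$ shows that the minimax rate is attainable when $v^2$ exceeds
$$v_*^2=\begin{cases}m^{-(b-a\nu)/(a+b)},&\nu\le b/a,\\ m^{-(\nu-b/a)},&\nu\ge b/a,\end{cases}$$
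and unattainable when $v^2$ is smaller, up to logarithmic factors in this threshold.

At $\nu=b/a$, the lower bound reads
$$\frac{\mathcal R(v)}{\Psi_*}\ge c\min\Big\{\big(v^2\log(2/v)\big)^{-1/a},\ (m/n+v^2)^{-1/(a+b)}\Big\}.$$
This tends to infinity if $m\to\infty$ and $v\to0$, however slowly. Hence the minimax rate is attainable there, but by no procedure whose source learner is uniformly consistent in mean square.

Far from the critical ratio, the conflict can disappear. For $d=2$, $\gamma=1$, $\beta=1/10$ and $\nu=2$, we have $v_*^2=m^{-1/2}$, which is much smaller than $v_n^2\asymp m^{-2/11}$. Algorithm C is then rate-optimal for both source prediction and transfer.

## 6 Discussion

The errors of the intermediate models in the offset method cannot in general be minimised separately. Tuning the source model for prediction can remove the whole gain in rate from transfer, and a better offset learner does not recover it.

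The conflict requires confounding in the target. If $\pi\equiv1/2$, regressing $2S_iR_i$ on $X_i$, with the pilots as source model, gives the rate $m^{-1/a}$. The lower bound also relies on the offset learner seeing only residuals. It does not cover methods that keep the target outcomes and source predictions separately, or a last step that also uses the raw target sample.

We have worked with Gaussian noise. This satisfies Assumption 1 of Jocteur et al. (2026), but not the additional boundedness condition of their Theorem 2. Our algorithms use the smoothness indices and the known source design, and their purpose is to show that the bound is sharp. We have not closed the logarithmic gap in the regime of Algorithm C.

## Appendix A. Proof of results

Sections A.1 to A.4 prove Proposition 3. We write $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence.

### A.1 The prior

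Fix an integer $L\ge b/2$. Let $U$ be uniform on $\mathcal U=\{-1+2i/L:0\le i\le L\}$.

**Lemma 4.** *There are $z_0\in(0,1]$ and functions $e_z:\mathcal U\to[1/4,3/4]$, continuous in $z\in[-z_0,z_0]$, with $e_{-z}(u)=e_z(-u)$ and the following property. If $\mathbb P(W=1\mid U)=e_z(U)$, then $W$ is Bernoulli$(1/2)$, and the first $L$ moments of $U+Sz$ given $W=w$ depend neither on $w$ nor on the sign of $z$.*

*Proof.* We require, for all polynomials $P$ of degree at most $L$,
$$\mathbb E[e_z(U)P(U+z)]=\mathbb E[(1-e_z(U))P(U-z)]. \tag{A.1}$$
The map $P\mapsto P(\cdot+z)+P(\cdot-z)$ is a bijection of these polynomials, being triangular with diagonal 2. Restriction to $\mathcal U$ identifies the polynomials with $\mathbb R^{\mathcal U}$. Hence (A.1) is an invertible linear system for $e_z$.

Its solution is continuous in $z$ and equals $1/2$ at $z=0$, which gives $z_0$. Uniqueness gives $e_{-z}(u)=1-e_z(u)=e_z(-u)$. Taking $P=1$ gives $\mathbb Ee_z(U)=1/2$. Now (A.1) equates the moments in the two arms, and replacing $z$ by $-z$ exchanges the arms. ∎

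Let $h$ and $r$ be the largest powers of $1/2$ not exceeding $\varepsilon^{1/\gamma}$ and $\varepsilon^{1/\beta}$. We use only the cubes $H$ and $Q$ in the left half $\{x_1<1/2\}$, and denote their centres by $x_H$ and $x_Q$. There are $J=h^{-d}/2\asymp\varepsilon^{2-a}$ such large cubes.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Put
$$\psi_Q(x)=\psi\big((x-x_Q)/r\big),\qquad\varphi_H(x)=\psi\big(2(x-x_H)/h\big).$$
At any point, at most $2^d$ of the $\psi_Q$ are nonzero. The $\varphi_H$ have disjoint supports, so (4.2) holds.

Draw independent copies $U_Q$ of $U$ and independent uniform signs $\omega_H$. With $\alpha=c_1\varepsilon$ and $z(x)=z_0\sum_H\omega_H\varphi_H(x)$, set
$$f_0^s=f_1^s=\alpha\sum_QU_Q\psi_Q,\qquad f_1^o=-f_0^o=\alpha z,\qquad \pi(x)=e_{z(x)}(U_Q)\quad(x\in Q).$$
For a small constant $c_1$, the Hölder conditions hold. Let $1/2+\Delta$ be the mean of $\pi$ on the left half, and put $\pi=1/2-\Delta$ on the right half. This defines a prior on $\mathcal P$.

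Given $\omega$, the variable $\Delta$ is an average of $r^{-d}/2$ independent, centred, bounded variables. Thus
$$m\,\mathbb E\Delta^2\le Cm\varepsilon^b\le Cm^2\varepsilon^{a+b}\le Cc_0 .$$
The divergence between Bernoulli$(1/2-\Delta)$ and Bernoulli$(1/2)$ is at most $4\Delta^2$. By Pinsker's inequality, resetting $\pi=1/2$ on the right half changes the joint law of $\omega$ and the data by at most $C\sqrt{c_0}\le1/8$ in total variation, for $c_0$ small. It does not change the source law. We work in this modified model until the last step of A.4.

Represent the target noise as $\xi_i^t=\xi_i'+\xi''_{i,W_i^t}$, where $\xi_i',\xi''_{i,0},\xi''_{i,1}$ are independent $N(0,1/2)$ variables. Define
$$Y_i'=(f^s_{W^t_i}+f^o_{W^t_i})(X_i^t)+\xi_i',\qquad M_{i,w}=\hat f_w^s(X_i^t)-\xi''_{i,w}.$$
Then $R_i=Y_i'-M_{i,W_i^t}$. Put
$$\mathcal O=(W_i^t,Y_i')_{i\le m},\qquad Z=\big(\Theta,(X_j^s,W_j^s)_{j\le n},(X_i^t)_{i\le m}\big).$$
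The variable $Z$ is independent of $\omega$ and of the $U_Q$. In case (ii), $(T_H)$ is a function of $(Z,\mathcal O,M)$. In case (i), it is a function of $(Z,\mathcal O,Y^s)$ and independent noise.

Let $\mathcal T_i=\{Q:\psi_Q(X_i^t)\ne0\}$ and $\mathcal T=\bigcup_i\mathcal T_i$. Given $Z$ and $U_{\mathcal T}=(U_Q)_{Q\in\mathcal T}$, the pair $(\omega,\mathcal O)$ is independent of $(Y^s,M)$. The chain rule and data processing give
$$I(\omega;\mathcal O,M\mid Z)\le I(\omega;\mathcal O\mid Z)+I(\omega,\mathcal O;M\mid Z)\le I(\omega;\mathcal O\mid Z)+I(U_{\mathcal T};M\mid Z). \tag{A.2}$$
The same holds with $Y^s$ in place of $M$.

### A.2 Information in the target sample

We show that
$$I(\omega;\mathcal O\mid Z)\le Cm^2\varepsilon^{2+b}. \tag{A.3}$$
Call $i$ *isolated* if $\mathcal T_i$ is disjoint from every other $\mathcal T_j$. The expected number of non-isolated points is at most $m^2(4r)^d$. Given $(Z,\omega)$, the isolated observations and the block of non-isolated observations are mutually independent. It suffices to bound the divergence of each from a law that does not depend on $\omega$.

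*Non-isolated points.* On $Q\subset H$ we have $\pi(x)=e_{z_0\varphi_H(x)}(\omega_HU_Q)$. By the symmetry of $U$, the joint law of the treatments given $(Z,\omega)$ does not depend on $\omega$. As reference, take that law together with independent $N(0,1/2)$ outcomes. All regression functions are $O(\varepsilon)$. By convexity, the divergence is at most $C\varepsilon^2$ per point. The expected total is at most $Cm^2r^d\varepsilon^2$.

*Isolated points.* In the right half, the law of such an observation does not depend on $\omega$. If $X_i^t\in Q$ lies in the left half, then $W_i^t$ is Bernoulli$(1/2)$ and
$$Y_i'=\alpha\big(U_Q+S^t_iz(X_i^t)\big)+\alpha\sum_{Q'\ne Q}U_{Q'}\psi_{Q'}(X_i^t)+\xi_i'.$$
Given $W_i^t$, the variable $Y_i'-\xi_i'$ is bounded by $C\varepsilon\le1$. By Lemma 4, its first $L$ moments do not depend on $\omega$.

Let $\phi$ be the $N(0,1/2)$ density. By Taylor's formula, the conditional densities of $Y_i'$ under two values of $\omega$ differ by at most
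$$C\varepsilon^{L+1}(1+|y|)^{L+1}e^{2|y|}\phi(y).$$
Each density is at least $ce^{-2|y|}\phi(y)$. Their $\chi^2$ divergence, and hence their KL divergence, is therefore at most $C\varepsilon^{2L+2}\le C\varepsilon^{2+b}$. Summing over the points proves (A.3).

### A.3 Information passed by the source model

We need a strong data processing inequality. It is of a known type (Braverman et al., 2016; Raginsky, 2016), and we include a proof.

**Lemma 5.** *Let $\mathbf U$ be a finite vector of independent copies of $U$. Let $V=\sqrt\kappa\,\mathbf U+G$, with $G$ an independent standard Gaussian vector. If $\mathbf U\to V\to M$ is a Markov chain, then*
$$I(\mathbf U;M)\le16(L+1)^2\kappa\,I(V;M).$$

*Proof.* For $\kappa>1$ this follows from data processing. Let $\kappa\le1$ and put $\kappa'=16(L+1)^2\kappa$. Consider first one coordinate.

The function $g_u(x)=(L+1)\mathbb P(U=u\mid V=x)$ satisfies $\mathbb Eg_u(V)=1$ and
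$$|g_u'(x)|=\sqrt\kappa\,g_u(x)\,\big|u-\mathbb E[U\mid V=x]\big|\le2(L+1)\sqrt\kappa .$$
Apply Gaussian concentration given $U$, and Hoeffding's lemma to the conditional mean. This shows that $g_u(V)$ is sub-Gaussian with variance proxy $4(L+1)^2\kappa(1+\kappa)\le\kappa'/2$. The variational formula for KL then gives, for every law $\nu$,
$$\Big(\int g_u\,d\nu-1\Big)^2\le\kappa'\,\mathrm{KL}(\nu\,\|\,P_V).$$
Take $\nu$ to be the law of $V$ given $M$. The average over $u$ of the left side is the $\chi^2$ divergence of the posterior of $U$ from its prior, which dominates KL. Averaging over $M$ proves the lemma for one coordinate.

In general, $U_j\to V_j\to(M,U_{<j})$ and $V_j\to(M,V_{<j})\to(M,U_{<j})$ are Markov chains. By independence of the coordinates,
$$I(\mathbf U;M)=\sum_jI(U_j;M,U_{<j})\le\kappa'\sum_jI(V_j;M,V_{<j})=\kappa'I(V;M).\qquad∎$$

Let $N_Q$ be the number of source points at which $\psi_Q\ne0$. It is binomial with mean at most $\bar\lambda=2^dn\varepsilon^b$. It is independent of $\mathcal T$, and $|\mathcal T|\le2^dm$.

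For any set $\mathcal S$ of small cubes determined by $Z$,
$$I(U_{\mathcal S};Y^s\mid Z)\le I(U_{\mathcal S};Y^s\mid U_{\mathcal S^c},Z)\le\frac{\alpha^2}2\,\mathbb E\sum_{Q\in\mathcal S}N_Q. \tag{A.4}$$
The first inequality uses independence of the $U_Q$. For the second, compare with the Gaussian law of $Y^s$ when $U_{\mathcal S}=0$, and use that the $U_Q$ are centred, independent and bounded by 1. Taking $\mathcal S=\mathcal T$ gives
$$I(U_{\mathcal T};Y^s\mid Z)\le Cnm\varepsilon^{2+b}. \tag{A.5}$$

Now assume case (ii). Then $nv^2\varepsilon^b\le1\le nv^{2+b}$, so $\varepsilon\le v$. Put
$$N_0=7\bar\lambda+2\log(2/v),\qquad\mathcal G=\{Q:N_Q>N_0\}.$$
By the chain rule, data processing and independence of the $U_Q$,
$$I(U_{\mathcal T};M\mid Z)\le I(U_{\mathcal T\cap\mathcal G};Y^s\mid Z)+I(U_{\mathcal G^c};M\mid U_{\mathcal G},Z).$$
Since
$$\mathbb E[N_Q\mathbf 1_{N_Q>N_0}]\le e^{-N_0}\mathbb Ee^{2N_Q}\le e^{-N_0+7\bar\lambda}\le v^2,$$
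the first term is at most $Cm\varepsilon^2v^2$ by (A.4).

For the second term, condition on $(Z,U_{\mathcal G})$. Up to a known vector, $Y^s=\alpha\Lambda U_{\mathcal G^c}+\xi^s$, where $\Lambda_{jQ}=\psi_Q(X_j^s)$. The row sums of $\Lambda$ are at most $2^d$ and its column sums are at most $N_0$. Hence $\|\Lambda\|_{op}^2\le2^dN_0$.

Let $\kappa=2^dN_0\alpha^2$ and $V=\sqrt\kappa\,U_{\mathcal G^c}+G$. We can generate $Y^s$ from $V$ by adding to $\alpha\kappa^{-1/2}\Lambda V$ the known vector and independent Gaussian noise with covariance $\mathrm{Id}-\alpha^2\kappa^{-1}\Lambda\Lambda^\top\succeq0$. This gives a Markov chain
$$U_{\mathcal G^c}\to V\to Y^s\to M .$$

Apply Lemma 5, and then compare the law of $M$ given $Y^s$ with that of pure $N(0,1/2)$ noise:
$$I(U_{\mathcal G^c};M\mid U_{\mathcal G},Z)\le C\kappa\,I(Y^s;M\mid U_{\mathcal G},Z)\le C\kappa\sum_{i,w}\mathbb E\hat f_w^s(X_i^t)^2 .$$
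The accuracy guarantee enters here. The point $X_i^t$ is uniform and independent of $\hat f_w^s$, and $\|f_w^s\|_\infty\le C\varepsilon\le Cv$. Each summand is therefore at most $Cv^2$. Altogether,
$$I(U_{\mathcal T};M\mid Z)\le Cm\varepsilon^2v^2\{n\varepsilon^b+\log(2/v)\}. \tag{A.6}$$

### A.4 End of the proof of Proposition 3

Combine (A.2) and (A.3) with (A.5) in case (i), or with (A.6) in case (ii). Since $J\asymp\varepsilon^{2-a}$, we obtain $I(\omega;(T_H))\le Cc_0J\le J/32$ for $c_0$ small.

Let $\hat\omega_H$ be the sign of $T_H$, with either convention at zero, and let $p_H=\mathbb P(\hat\omega_H\ne\omega_H)$. The inequalities of Fano and Pinsker, with independence of the signs, give
$$2\sum_H(1/2-p_H)^2\le\sum_HI(\omega_H;\hat\omega_H)\le J/32 .$$
The average of the $p_H$ is thus at least $3/8$ in the modified model, and at least $1/4$ under the original prior.

Finally, $\int\tau^o\varphi_H=2\alpha z_0\omega_H\int\varphi_H^2$. Each wrong sign therefore contributes at least $c\varepsilon h^d$ to the sum in (4.3). This proves (4.3). ∎

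### A.5 Sequel of the proof of Theorem 1: the upper bound

Put $\varepsilon=\Psi_+$. If $\varepsilon>1$, use the pilots and $\hat\tau^o=0$, with $h=1$. Otherwise let $h$ be the largest power of $1/2$ not exceeding $\varepsilon^{1/\gamma}$. The values of $r$ below are rounded down in the same way. We prove the stronger bound
$$\mathbb E\|\hat\tau^o-\tau^o\|_h^2\le C\varepsilon^2,\qquad\text{where }\|g\|_h^2=\sum_Hh^d\sup_Hg^2 . \tag{A.7}$$

**Lemma 6.** *Let $g\in C\mathcal H^\gamma$, and let $p^\top\vartheta$ be its Taylor polynomial at the centre of $H$. Suppose that $\mathbb E\Gamma\succeq\mathrm{Id}/4$ and*
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|^2+\mathbb E|y-\Gamma\vartheta|^2\le C\varepsilon^2 .$$
*Then $\mathbb E\sup_H|\mathrm{Solve}(\Gamma,y)-g|^2\le C\varepsilon^2$.*

*Proof.* We have $|g-p^\top\vartheta|\le C\varepsilon$ on $H$. By Chebyshev's inequality, the smallest singular value of $\Gamma$ is below $1/8$ with probability at most $C\varepsilon^2$, and the error is then bounded. Otherwise $|\Gamma^{-1}y-\vartheta|\le8|y-\Gamma\vartheta|$. ∎

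By the definition of $\Psi_+$, we have $m\varepsilon^a\ge1$ and $nm\varepsilon^{a+b}\ge1$. In particular $(nh^d)^{-1}\le(mh^d)^{-1}\lesssim\varepsilon^2$. Moreover, at least one of the following three cases holds.

**Case A: $m^2\varepsilon^{a+b}\ge1/2$.** Use Algorithm A with $r=\varepsilon^{1/\beta}$. It is $v$-accurate by (4.1), for $C_0$ large.

Condition on the source sample. Then $R_i=\mu(X_i)+S_ig(X_i)+\xi_i$, with $\mu\in C\mathcal H^\beta$ and $g=(\tau^t-\tilde\tau)/2\in C\mathcal H^\gamma$. Put $\eta=2\pi-1$, so that $|\eta|\le1/2$. Given observation $i$, the mean of $Z_{ij}$ is
$$h^{-d}\mathbf 1_H(X_i)\{S_ip(X_i)-\Pi(\eta p)(X_i)\}.$$
Since $\Pi$ is an orthogonal projection,
$$\mathbb E\Gamma=\mathrm{Id}-h^{-d}\int_H\Pi(\eta p)\Pi(\eta p)^\top\succeq\tfrac34\mathrm{Id},$$
$$\mathbb E(y-\Gamma\vartheta)=h^{-d}\int_H\eta p\,(\mu-\Pi\mu)+O(\varepsilon)=O(\varepsilon).$$

Both $\Gamma$ and $y-\Gamma\vartheta$ are U-statistics of order two. Their kernels have second moment $O((hr)^{-d})$. The conditional means of the kernels given either observation have second moment $O(h^{-d})$. The variances are therefore
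$$O\big((mh^d)^{-1}+(m^2h^dr^d)^{-1}\big)=O(\varepsilon^2),$$
and Lemma 6 applies.

It remains to bound $2g-\tau^o=\tau^s-\tilde\tau$. This function lies in $2\mathcal H^\gamma$. Comparing it with its Taylor polynomials, and using the equivalence of norms on polynomials, gives
$$\|\tau^s-\tilde\tau\|_h^2\le C(h^{2\gamma}+\|\tau^s-\tilde\tau\|_2^2).$$
Together with (4.1), this proves (A.7).

**Case B: case A fails and $nmv^2\varepsilon^{a+b}\ge1/2$.** Use Algorithm B with
$$r=\min(\varepsilon,v_n)^{1/\beta},\qquad\lambda=nr^d,\qquad\rho^2=c_2\min(1,\lambda v^2).$$
Since case A fails, $mr^d\le m\varepsilon^b\le1$. Since $nv_n^b=v_n^{-2}$, we have $\rho^2\gtrsim\min(1,n\varepsilon^bv^2)$. Hence
$$(mh^d\rho^2)^{-1}\lesssim\varepsilon^2. \tag{A.8}$$

Fix an arm $w$. Put $u=f_w^s-\tilde f_w$, which is bounded, and $\zeta=\check f_w-f_w^s$. At each point, $\zeta$ has mean $O(r^\beta)$ and variance $O(1/\lambda)$. Thus
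$$\mathbb E\|\hat f_w^s-f_w^s\|_2^2\le C(v_n^2+\rho^2/\lambda)\le v^2$$
for $c_2$ small and $C_0$ large.

For a target observation in arm $w$, we have $R=f_w^o+u-\rho\sigma(u+\zeta)+\xi$. Using $\sigma^2=1$,
$$(1+\sigma/\rho)R=f_w^o-\zeta+\sigma G+(1+\sigma/\rho)\xi,\qquad G=(f_w^o+u)/\rho-\rho(u+\zeta).$$
At each point, every term has second moment $O(\rho^{-2})$, because $\rho^2\le\min(1,\lambda)$.

Let $\pi_1=\pi$ and $\pi_0=1-\pi$. Then $\mathbb E\Gamma_w=h^{-d}\int_H\pi_wpp^\top\succeq\mathrm{Id}/4$, and $\Gamma_w$ has variance $O((mh^d)^{-1})$. Take $g=f_w^o$ in Lemma 6. Given $(\mathcal D^s,\sigma)$, the vector $y_w-\Gamma_w\vartheta$ is an average of $m$ i.i.d. terms. Its expected conditional variance is $O(\varepsilon^2)$ by (A.8). Its conditional mean is
$$h^{-d}\int_H\pi_wp\,\{(f_w^o-p^\top\vartheta)-\zeta+\sigma G\}.$$

The first part is $O(\varepsilon)$. Up to a constant vector, the second is an average over the source sample. It has mean $O(r^\beta)$ and variance $O((nh^d)^{-1})$. In the third, the signs are independent across small cubes and independent of $G$. Its second moment is therefore $O((r/h)^d\rho^{-2})$, which is $O(\varepsilon^2)$ by $mr^d\le1$ and (A.8). Lemma 6 gives (A.7).

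**Case C: $mv^2\varepsilon^a\ge\log n$.** Use Algorithm C with
$$r^d=\min\{\varepsilon^b,\ c_3v^2/(n\log n)\}.$$
Then $q\asymp nr^d\le1$, and
$$(mh^dq)^{-1}\lesssim\varepsilon^2,\qquad(r/h)^d/q\lesssim(nh^d)^{-1}\lesssim\varepsilon^2. \tag{A.9}$$
The mean squared source error is at most $C(v_n^2+nr^d\log n)\le v^2$, for $c_3$ small and $C_0$ large.

Fix $w$, and let $\chi_Q$ indicate that $Q$ contains a source point of arm $w$. With probability at least $1-n^{-2}$, all noises are at most $3\sqrt{\log n}$ in absolute value. For $C_1$ large, a target point of arm $w$ in $Q$ then has $R_i>F/2$ exactly when $\chi_Q=1$. The output is clipped, so we may analyse the estimator with this ideal selection at a cost $O(n^{-2})=O(\varepsilon^2)$.

The $\chi_Q$ have mean $q$ and a common pairwise covariance in $[-q^2,0]$. Their covariance matrix is therefore at most $q\,\mathrm{Id}$. We have
$$\mathbb E[\Gamma_w\mid\mathcal D^s]=\frac1{qh^d}\sum_{Q\subset H}\chi_Q\int_Q\pi_wpp^\top .$$
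This has mean at least $\mathrm{Id}/4$ and variance $O((r/h)^d/q)$. With $g=f_w^o$, and $j(Q)$ the source point used in $Q$,
$$\mathbb E[y_w-\Gamma_w\vartheta\mid\mathcal D^s]=\frac1{qh^d}\sum_{Q\subset H}\chi_Q\int_Q\pi_wp\,\big\{f_w^o-p^\top\vartheta+f_w^s-K(\cdot,X^s_{j(Q)})Y^s_{j(Q)}\big\}.$$

Condition on the arm and the small cube of every source point. Then $K(\cdot,X^s_{j(Q)})Y^s_{j(Q)}$ has mean $\Pi f_w^s$ on $Q$. The integrals are independent, with means $O(\varepsilon r^d)$ and variances $O(r^{2d})$. The last display therefore has second moment $O(\varepsilon^2+(r/h)^d/q)$.

Finally, given $\mathcal D^s$, both $\Gamma_w$ and $y_w-\Gamma_w\vartheta$ are i.i.d. averages with expected conditional variance $O((mh^dq)^{-1})$. By (A.9) and Lemma 6, (A.7) holds. ∎

## Appendix B. Bounds for the transferred forest

*Proof of Theorem 2.* Put $\delta_n=\sqrt{\log n/k}$. Consider one tree, whose estimation subsample $\mathcal I$ has size $n'$. Let $N_{A,w}$ count its points of arm $w$ in a rectangle $A$, and let $\sum_{A,w}$ denote summation over them.

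With probability at least $1-n^{-2}$, for all $A$ and $w$,
$$\Big|N_{A,w}-\frac{n'|A|}2\Big|+\Big|\sum_{A,w}Y_j^s-\frac{n'}2\int_Af_w^s\Big|\le C\big(\sqrt{n'|A|\log n}+\log n\big). \tag{B.1}$$
To see this, apply Bernstein's inequality to the counts and to the positive and negative parts of $Y^s$. Take a union bound over the at most $(n+1)^{2d}$ rectangles with corners on the grid of step $1/n$. Every rectangle lies between two such rectangles, the inner one possibly empty, whose volumes differ by at most $2d/n$.

On this event, every leaf has $n'|A|\gtrsim k$. Consequently
$$\big||A|-2N_{A,w}/n'\big|\le C\delta_n|A|, \tag{B.2}$$
and the value of the tree on $A$ is
$$\frac1{|A|}\int_A\tau^s+\frac1{N_{A,1}}\sum_{A,1}\hat f_1^o(X_j^s)-\frac1{N_{A,0}}\sum_{A,0}\hat f_0^o(X_j^s)+O(\delta_n). \tag{B.3}$$
Off the event, the tree is bounded by $2\max_j|Y_j^s|+4$. By Cauchy–Schwarz, this contributes $O(\delta_n)$ to the expectations below.

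*Lower bound.* Let $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$, as in the proof of Theorem 1. If $\varepsilon<m^{-1/a}$, then $\Psi_-\asymp m^{-1/a}$ and the classical bound suffices. Otherwise $\varepsilon\asymp\Psi_-$, and we use the prior of Proposition 3, under which $\tau^s=0$.

Let $T_H$ be the average over the trees of
$$\frac2{n'}\sum_{j\in\mathcal I}S_j^s\,\varphi_H(X_j^s)\,\hat f^o_{W_j^s}(X_j^s).$$
It depends only on $\Theta$, the source covariates and treatments, and the residual sample. So (4.3) applies.

By (4.2) and (B.2), for each leaf $A$ and arm $w$,
$$\sum_{A,w}\sum_H\Big|\frac1{N_{A,w}}\int_A\varphi_H-\frac2{n'}\varphi_H(X_j^s)\Big|\le C|A|\big(\varepsilon^{-1/\gamma}\operatorname{diam}(A)+\delta_n\big).$$
Use (B.3) and $|\hat f^o_w|\le2$, sum over the leaves, and average over the trees. This gives
$$\mathbb E\sum_H\Big|\int\hat\tau^{new}\varphi_H-T_H\Big|\le C(D\varepsilon^{-1/\gamma}+\delta_n).$$
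The lower bound follows from (4.3), the triangle inequality and $\sum_H\varphi_H\le1$.

*Upper bound.* Here $\hat f_0^o=0$ and $\hat f_1^o=\hat\tau^o$. By (B.2), (B.3) and the smoothness of $\tau^s$ and $\tau^o$, the $L^1$ error of the tree is at most a constant times
$$\sum_A|A|\operatorname{diam}(A)^{\min(\gamma,1)}+\frac1n\sum_{j\le n}|\hat\tau^o-\tau^o|(X_j^s)+\delta_n .$$
Let $n_H$ be the number of source points in the large cube $H$. By Cauchy–Schwarz, the middle term is at most
$$\|\hat\tau^o-\tau^o\|_h\Big(\sum_H\frac{n_H^2}{n^2h^d}\Big)^{1/2}.$$
The sum in parentheses has expectation at most $1+(nh^d)^{-1}\le C$. By (A.7) and Cauchy–Schwarz again, the middle term has expectation $O(\Psi_+)$. Averaging over the trees and applying Jensen's inequality to the first term completes the proof. ∎
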